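# BALM: WHAT VALID GRAPHS DETERMINE ABOUT DAMPENED ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Circuit discovery for Graph Neural Networks (GNNs) corrupts a behavior by dampening a subgraph, and so runs the model on an input that is not a graph. We ask whether the response is determined by what the model does on actual graphs. Since graphs form a discrete set, one expects that it never is. We prove that for message passing with tanh, sigmoid, softplus, SiLU or GELU, it is determined exactly when three laws hold: features stay one-hot, all layers see the same graph, and messages are balanced. Integrality of edges is not among the laws. The effect is also stable. Two norm-bounded analytic GNNs of any width that agree within $\varepsilon$ on graphs of degree at most $\Delta$ agree within $O(\varepsilon^{1-\eta}+e^{-c\Delta})$ on all lawful inputs of that degree. The exponential rate is optimal, whereas the rate for ReLU is $\Theta(\Delta^{-1/2})$. The corruption used by GRACE breaks the first law, and it can return a sufficient and necessary circuit whose hidden neurons never fire on any graph. We propose *BALanced Masking* (BALM), a lawful replacement.

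## 1 INTRODUCTION AND RELATED WORK

Gradient-based interpretability needs a continuous path through input space, and graphs provide none. The usual remedy is to attach fractional weights to messages (Ying et al., 2019; Schlichtkrull et al., 2021). GRACE (Anonymous, 2026) brings this remedy to circuit discovery. It scales the messages and features of a signature subgraph by a factor $\lambda$, argues that this keeps the graph valid, and finds the weights that carry the resulting change in output. Those weights explain the model's behavior only if the change reflects that behavior. We therefore ask: *if two GNNs agree on every graph, must they agree on a dampened graph?*

Earlier work suggests not. Implementation invariance (Sundararajan et al., 2017) presupposes agreement on the whole continuous input space. Anders et al. (2020) show that a classifier can be extended almost arbitrarily off a low-dimensional data manifold, and Makelov et al. (2024) show that patching can activate dormant pathways. For GNNs, Chen et al. (2024) prove that a soft mask differs from an average over random subgraphs. Di Mauro et al. (2026) show that masking before and after normalization are different interventions. Closest to our positive results, Amir et al. (2023) separate analytic from piecewise linear activations by their ability to embed multisets and measures injectively. To our knowledge, no earlier work identifies the soft interventions that discrete graphs determine.

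**Roadblock 1: graphs are isolated points.** Analytic continuation needs an accumulation point, and adjacency matrices have none. We use instead the fact that message passing cannot distinguish an edge of weight 3 from three edges to identical neighbors. Simple graphs thus reveal the response to all integer weights.

**Roadblock 2: degrees are bounded.** A degree bound leaves finitely many integer weights, and the width may exceed their number. Interpolating one edge at a time multiplies the error across edges. We instead move all edges together through a one-parameter family of random multigraphs, and extrapolate its variance to zero.

**Contributions.**

- **Characterization.** Three laws are necessary and sufficient for an intervention to be determined (Theorem 1).
- **Sharp rates.** At degree $\Delta$, the remaining ambiguity is $e^{-\Theta(\Delta)}$ for tanh and $\Theta(\Delta^{-1/2})$ for ReLU, uniformly in width and graph size (Theorem 2).
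- **Circuits.** GRACE can certify a circuit that is silent on every graph (Theorem 3). For the smooth activations above, BALM gives the outgoing edges of silent neurons score zero.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 GNNS ON SOFT GRAPHS

A *valid graph* is a finite, nonempty, simple, undirected graph with one-hot node features. We omit edge features.

**Definition 1 (Soft graph)** *A soft graph $X$ of depth $L$ has a finite node set, features $x_v\in\mathbb R^q$, pooling weights $\pi_v>0$, and nonnegative message weights $W^{(1)},\dots,W^{(L)}$. Its degree is the largest row sum of these matrices.*

A valid graph is the case in which $\pi=1$ and every $W^{(\ell)}$ is its adjacency matrix. A GNN sets $h_v^{(0)}=x_v$ and computes

$$h_v^{(\ell)}=\texttt{Update}_\ell\Big(h_v^{(\ell-1)},\ \sum_u W^{(\ell)}_{vu}\,\texttt{Msg}_\ell\big(h_v^{(\ell-1)},h_u^{(\ell-1)}\big)\Big).\tag{1}$$

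Its output $\Phi(X)$ applies a map $\texttt{Head}$ to the $\pi$-weighted sum or mean of the final states. All maps are continuous, and we consider one logit at a time. In a *$\rho$-GNN*, each map is composed of affine maps and applications of the activation $\rho$ to chosen coordinates.

**Definition 2 (Tame)** *A map is tame if it is real analytic and definable in the expansion of the real field by all total Pfaffian functions.*

Polynomials, tanh, sigmoid, softplus, SiLU and GELU are tame, as are their compositions. This structure is o-minimal (Wilkie, 1999): each definable subset of $\mathbb R$ is a finite union of points and intervals. Hence *a tame function on an open interval that has infinitely many zeros vanishes identically*.

### 2.2 CIRCUIT DISCOVERY

GRACE forms $G^-$ from $G$ by multiplying the messages and node features of a signature by $\lambda\in[0,1)$. An edge $e$ of the model is a weight entry, and its activation $a_e$ is the signal it transmits. Let $\mathcal L$ be the KL divergence of a run's prediction from the clean prediction, $D_{\rm KL}(\text{clean}\,\|\,\text{run})$. Following Hanna et al. (2024), the score of $e$ is the magnitude of the average, over a cluster of graphs, of

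$$\big(a_e(G^-)-a_e(G)\big)^\top\frac1m\sum_{k=1}^m\frac{\partial\mathcal L}{\partial a_e}\Big|_{\text{dampening factor }1-k(1-\lambda)/m}.\tag{2}$$

A circuit grows from the logits by repeatedly admitting the best edge whose child is already present. Let $Z$ be the total of $\mathcal L$ over the corrupted graphs. Let $Z_{\rm out}$ and $Z_{\rm in}$ be the totals when corrupted activations are patched into the clean runs outside and inside the circuit, respectively. *Sufficiency* is $1-Z_{\rm out}/Z$, and *necessity* is $Z_{\rm in}/Z$.

**Problem 1** *Call $X$ determined for a class of GNNs if any two members that agree on all valid graphs agree on $X$.*

(i) ***Characterization.*** *Which soft graphs are determined?*

(ii) ***Stability.*** *How much ambiguity remains if agreement is approximate and holds only up to a given degree?*

## 3 BALM: PROPOSED METHODOLOGY

### 3.1 ROADBLOCK 1: THE THREE LAWS

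For a node set $S$, write $W(v,S)=\sum_{u\in S}W_{vu}$. Color refinement on $X$ starts with the partition $\mathcal P_0$ by features. The partition $\mathcal P_\ell$ refines $\mathcal P_{\ell-1}$ according to the numbers $W^{(\ell)}(v,S)$, $S\in\mathcal P_{\ell-1}$. The layer-$\ell$ states of every GNN are constant on the classes of $\mathcal P_\ell$.

**Definition 3 (Lawful)** *A soft graph is lawful if it satisfies the following.*

(i) ***One-hot features.*** *Every $x_v$ is one-hot.*

(ii) ***Layer consistency.*** *$W^{(\ell)}(v,S)=W^{(L)}(v,S)$ for all $v$, all $\ell$ and all $S\in\mathcal P_{\ell-1}$.*

(iii) ***Balance.*** *The flow $F(S,S')=\sum_{v\in S}\pi_vW^{(L)}(v,S')$ is symmetric on the classes of $\mathcal P_{L-1}$.*

The third law is a finite form of the mass-transport principle (Aldous & Lyons, 2007). It holds whenever $\pi_vW^{(L)}_{vu}=\pi_uW^{(L)}_{uv}$ for all $u,v$.

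**Theorem 1** *Let $\rho$ be tame and not a polynomial. A soft graph is determined for $\rho$-GNNs of depth $L$ if and only if it is lawful. Lawful soft graphs are determined even for the class of all depth-$L$ GNNs with tame maps.*

PROOF. See App. B.

In particular, every symmetric edge mask shared across layers is determined, and so are gradients with respect to such a mask. Both parts of tameness matter. The function $\sin(\pi\deg v)$ vanishes on valid graphs but detects an edge of weight $1/2$. So does a ReLU hat function of the degree supported in $[0,1]$.

### 3.2 ROADBLOCK 2: BOUNDED DEGREE

Stability requires a bound on the weights, since otherwise any discrepancy can be amplified.

**Definition 4 (Bounded GNN)** *Fix $B\ge1$ and integers $L\ge2$, $\Delta\ge1$. A bounded GNN embeds features linearly, by a matrix with entries in $[-B,B]$, and applies at most $L$ layers*

$$h_v^{(\ell)}=\rho\Big(A_\ell h_v^{(\ell-1)}+\frac1\Delta A'_\ell\sum_uW^{(\ell)}_{vu}h_u^{(\ell-1)}+b_\ell\Big).\tag{3}$$

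*It then applies mean pooling and a $\rho$-MLP head with at most $L$ hidden layers. Matrices in the layers and head have absolute row sums at most $B$, and biases lie in $[-B,B]$. Widths and the number of labels are unrestricted.*

The *ambiguity* $\alpha_\rho(\Delta,\varepsilon)$ is the supremum of $|\Phi(X)-\Psi(X)|$. Here $X$ ranges over lawful soft graphs of degree at most $\Delta$. The pair $\Phi,\Psi$ ranges over bounded GNNs that agree within $\varepsilon$ on all valid graphs of degree at most $\Delta$.

**Theorem 2**

(a) *If $\rho$ is real analytic on $\mathbb R$ and $\eta\in(0,1)$, there are $c,C>0$, depending only on $\rho,B,L,\eta$, such that*
$$\alpha_\rho(\Delta,\varepsilon)\le C\big(\varepsilon^{1-\eta}+e^{-c\Delta}\big).$$

(b) *$\alpha_{\tanh}(\Delta,0)\ge e^{-7\Delta}$.*

(c) *$\frac17\Delta^{-1/2}\le\alpha_{\rm ReLU}(\Delta,\varepsilon)\le\varepsilon+C\Delta^{-1/2}$, where $C$ depends only on $B,L$.*

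PROOF. See App. C for (a) and App. D for (b) and (c).

Part (c) shows that (a) cannot follow from rounding $X$ to a nearby graph and using Lipschitz continuity. Instead, we give an edge of weight $w$ a negative binomial multiplicity with factorial moments $w(w+\theta)(w+2\theta)\cdots$. For $\theta\ge0$, valid graphs simulate this experiment. At the formal value $\theta=-1$, the moments are those of the constant $w$.

### 3.3 BALANCED MASKING

GRACE dampens features so that the corruption reaches the pooling step. BALM reaches it through the pooling weights. For $\lambda\in(0,1]$, leave all features unchanged and put $\pi_v=\lambda$ on signature nodes and $\pi_v=1$ elsewhere. Let $K_{uv}$ be $\lambda$ on signature edges, $1$ on other edges, and $0$ on non-edges. In every layer, use

$$W_{vu}=K_{vu}\,\pi_u.\tag{4}$$

Since $\pi_vW_{vu}$ is symmetric, the whole path in $\lambda$ is lawful. It also keeps the node set fixed, as patching requires, and never increases the degree.

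## 4 CONSEQUENCES FOR CIRCUIT DISCOVERY

We answer two research questions by proof and report no experiments.

- **RQ1: Phantom circuits.** Can an unlawful corruption mislead the entire pipeline?
- **RQ2: Normalized architectures.** What happens for GCN, GAT and GraphSAGE?

### 4.1 RQ1: PHANTOM CIRCUITS

**Theorem 3** *Let $\Phi$ have $L$ layers $\rho(Ah_v+A'\,\mathrm{aggregate}_v+b)$, with $\rho\in\{\mathrm{ReLU},\tanh\}$, sum or mean aggregation and pooling, and an affine classifier with at least two classes. Fix a cluster, and suppose that the set $I$ of labels of its dampened nodes is nonempty. For every $\gamma>0$, one can add one neuron per layer so that:*

(i) *the new neurons are zero on every valid graph, so predictions and embedding distances are unchanged;*

(ii) *with budget $|I|+L$, GRACE returns a circuit whose hidden neurons are exactly the new ones;*

(iii) *the sufficiency and necessity of this circuit are both within $\gamma$ of $1$.*

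PROOF. See App. E.

The construction adapts the linear-constraint example of Anders et al. (2020). Lawful corruptions exclude it for tame GNNs.

**Corollary 1** *In a GNN of the form (1) with tame maps, an edge whose activation vanishes on all valid graphs has score zero under every lawful corruption, including BALM.*

PROOF. The pooled square of the activation is the output of a tame GNN that vanishes on valid graphs. By Theorem 1 it vanishes on the corrupted input, so the first factor in (2) is zero. □

### 4.2 RQ2: NORMALIZED ARCHITECTURES

**Proposition 1** *For GCN, GAT and mean-aggregation GraphSAGE, with mean pooling and any continuous activation, a symmetric edge mask that is shared across layers and inserted before normalization is determined.*

PROOF. See App. E.

Insertion after normalization can fail. In GAT, the constant message $1$ aggregates to $1$ on every valid graph, but to less once a message is dampened. Our criterion therefore favors the first of the two conventions compared by Di Mauro et al. (2026).

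## 5 CONCLUSION

For smooth message passing, the response to a fraction of an edge is fixed by the model's function on ordinary graphs. Three laws describe exactly which interventions share this property, and a degree bound leaves only an exponentially small ambiguity. Scaling one-hot features breaks the first law, and sufficiency and necessity need not detect the failure.

**Limitations.** Agreement is assumed on all valid graphs of the relevant degree, which is stronger than agreement on a dataset. The constants in Theorem 2(a) are not optimized, and we claim no useful numerical bound at molecular degrees. The necessity of balance uses messages that see both endpoints, so narrower architectures may determine additional interventions.

## A REDUCTIONS

Call a soft graph *plain* if its features are one-hot, its pooling weights are equal, and all layers use one symmetric matrix with zero diagonal.

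**Lemma 1** *For every lawful $X$ there are plain $X_j$, of no larger degree, such that $\Phi(X_j)\to\Phi(X)$ for every GNN of depth at most $L$.*

PROOF. Write $W=W^{(L)}$. For $v\in S$ and $u\in S'$, with $S,S'\in\mathcal P_{L-1}$, put

$$K_{vu}=\frac{W(v,S')\,W(u,S)}{F(S,S')}.$$

If the denominator is zero, then $W(v,S')=0$, and we put $K_{vu}=0$. By balance, $K$ is symmetric and $\sum_{u\in S'}K_{vu}\pi_u=W(v,S')$.

Every class of $\mathcal P_{\ell-1}$ is a union of classes of $\mathcal P_{L-1}$. By layer consistency, the weights $K_{vu}\pi_u$ therefore have the same sums as $W^{(\ell)}$ over each such class. By induction on $\ell$, using them in every layer changes no state. It also preserves row sums.

For large $j$, let $n_v=\lfloor j\pi_v\rfloor$. Place $n_v$ copies of $v$ on each side of a bipartition, each with pooling weight $1/(2j)$. Join opposite copies of $v$ and $u$ with weight $K_{vu}/j$. This plain graph has the same outputs as the original node set with message weights $K_{vu}n_u/j$ and pooling weights $n_v/j$. These converge from below to $K_{vu}\pi_u$ and $\pi_v$. □

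**Lemma 2** *Let $Z$ be the matrix of a plain soft graph, with integer entries at most $N\ge1$. There is a valid graph $G(Z,N)$ with $N$ copies of each node, in which each copy has the degree and states of its original.*

PROOF. Take nodes $(v,i)$ with $i\in\mathbb Z/N$. For $u<v$, join $(u,i)$ to $(v,i+a)$ for $0\le a<Z_{uv}$. The graph is simple, and each copy of $v$ has $Z_{vu}$ neighbors among the copies of $u$. Induct on the layer. □

Write $\bar h_\Phi(Z)$ for the mean-pooled state of $\Phi$ on the plain graph with matrix $Z$, the features being fixed.

**Lemma 3** *Let mean-pooling GNNs $\Phi,\Psi$ agree within $\varepsilon$ on valid graphs of degree at most $\Delta$. For any random plain integer matrix $\xi'$ of fixed size and degree at most $\Delta$,*

$$\big|\texttt{Head}_\Phi(\mathbb E\,\bar h_\Phi(\xi'))-\texttt{Head}_\Psi(\mathbb E\,\bar h_\Psi(\xi'))\big|\le\varepsilon .$$

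PROOF. The finitely many graphs $G(\xi',\Delta)$ all have the same size. Take disjoint unions of them in proportions converging to their probabilities, and use continuity. □

## B CHARACTERIZATION OF DETERMINED INTERVENTIONS

**Lawful ⇒ determined.** Let tame $\Phi,\Psi$ agree on valid graphs. By Lemma 1 it suffices to consider plain graphs. Fix the nodes and features. Let $g(Z,\mu)$ be the value of $\Phi-\Psi$ with matrix $Z$ and common pooling weight $\mu$. This is a tame function of $\mu>0$ and the real entries of $Z$ above the diagonal.

For a nonnegative integer matrix $Z$, Lemma 2 gives $g(Z,N)=0$ for all large integers $N$. Hence $g(Z,\mu)=0$ for every $\mu>0$. Now fix $\mu$, and fix all entries but one at nonnegative integers. The resulting function has infinitely many zeros, so it vanishes for all real values of that entry. Freeing the remaining entries one at a time gives $g\equiv0$.

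**Determined ⇒ lawful.** For continuous nonpolynomial $\rho$, a one-hidden-layer network interpolates arbitrary values at finitely many distinct points (Pinkus, 1999, Theorem 5.1).

We first build a $\rho$-GNN computing vectors $c_v^{(\ell)}$ that, on $X$, are one-hot codes for the classes of $\mathcal P_\ell$. Interpolate $c^{(0)}_v$ from $x_v$. In layer $\ell$, compute $a_v^{(\ell)}=\sum_uW_{vu}^{(\ell)}c_u^{(\ell-1)}$ and interpolate $c_v^{(\ell)}$ from $(c_v^{(\ell-1)},a_v^{(\ell)})$. Keep all earlier vectors in the state.

For each violated law, we give a node output whose pooled sum is zero on valid graphs and nonzero on $X$. Comparison with the zero GNN then shows that $X$ is not determined.

1. **Features.** Output $\psi(x_v)$, where $\psi$ is $0$ on one-hot vectors and $1$ on the other features occurring in $X$.
2. **Consistency.** Suppose it fails at layer $\ell$. In layer $L$, compute $z_v=\sum_uW^{(L)}_{vu}c_u^{(\ell-1)}-a_v^{(\ell)}$, which is zero on valid graphs. Output $\psi(z_v)$, where $\psi(0)=0$ and $\psi=1$ on the nonzero values occurring in $X$.
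3. **Balance.** Suppose it fails for $(S,S')$. Let $\psi$ be $1$ on this ordered pair of codes and $0$ on all other pairs of codes. With $c=c^{(L-1)}$, output the last layer's aggregate of the message $\psi(c_v,c_u)-\psi(c_u,c_v)$. On a valid graph the two directions of each edge cancel. On $X$ the pooled sum is $F(S,S')-F(S',S)\ne0$. □

## C EXPONENTIAL STABILITY

By Lemma 1, assume that $X$ is plain, with matrix $W$. Let $\Omega$ be the set of plain matrices on its nodes with degree at most $\Delta$. Write $h_v(Z)$ for the final state at $v$. Outputs on $\Omega$ are uniformly bounded, so we may assume that $\Delta$ is large. All norms are $\ell_\infty$ norms. Steps 1–3 apply to both networks with the same constants.

**Step 1: a polynomial expansion.** For $Z\in\Omega$ and $z\in[-2,2]$, all pre-activations on input $zZ$ lie in a fixed compact interval. The activation extends holomorphically, with bounded derivative, to a convex complex neighborhood of that interval. By induction over the layers and the row-sum bounds, adding a small imaginary part to $z$ moves each pre-activation by $O(|\mathrm{Im}\,z|)$. Hence there are $r\in(0,1]$ and $M$, depending only on $\rho,B,L$, such that $z\mapsto h_v(zZ)$ is holomorphic and bounded by $M$ on

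$$U=\{z:\ |\mathrm{Re}\,z|<2,\ |\mathrm{Im}\,z|<r\}.$$

We reparametrize by a disc, as in Barvinok's (2016) interpolation method. Let $\varphi$ map the unit disc conformally onto $U$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its coefficients are real, and $s=\varphi^{-1}(1)\in(0,1)$. Let $P_{j,v}$ be the degree-$j$ homogeneous Taylor term of $h_v$ at $Z=0$. Define

$$Q_{k,v}=\sum_{j\le k}\big([\zeta^k]\varphi(\zeta)^j\big)P_{j,v},$$

a real vector polynomial of degree at most $k$. For $Z\in\Omega$, these are the Taylor coefficients of $\zeta\mapsto h_v(\varphi(\zeta)Z)$. Therefore

$$h_v(Z)=\sum_{k\ge0}s^kQ_{k,v}(Z),\qquad\|Q_{k,v}(Z)\|\le M\qquad(Z\in\Omega).\tag{5}$$

Cauchy's estimates also give $\|P_{j,v}\|\le Mr^{-j}$ on $\Omega$ and $|[\zeta^k]\varphi^j|\le3^j$. By homogeneity,

$$\|Q_{k,v}(Z)\|\le M(6\kappa/r)^k\qquad(Z\in\kappa\Omega,\ \kappa\ge1).\tag{6}$$

Finally, $h_v(zZ)$ is unchanged if we restrict $Z$ to the radius-$L$ ball around $v$ in its support graph. The same is therefore true of $Q_{k,v}(Z)$. Let $\bar Q_k$ be the mean of $Q_{k,v}$ over $v$.

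**Step 2: random multigraphs.** Let $\delta>0$, to be fixed in Step 4. For $y\in[-1,1]$, put

$$t=\frac{1+y}{2+\delta},\qquad\theta=\frac{1-y}{\delta}.$$

Independently for each unordered pair $e$, draw a negative binomial $\xi_e$ with generating function $(1-\theta(z-1))^{-tW_e/\theta}$. For $\theta=0$ this means the Poisson law. Its $j$-th factorial moment is $\prod_{i=0}^{j-1}(tW_e+i\theta)$.

Expand $\bar Q_k$ in products of falling factorials. Since $t$ and $\theta$ are affine in $y$, the function $f_k(y)=\mathbb E\,\bar Q_k(\xi)$ is a polynomial of degree at most $k$. At $y=1+\delta$ we have $t=1$ and $\theta=-1$, so each factorial moment becomes the corresponding falling factorial of $W_e$. Thus

$$f_k(1+\delta)=\bar Q_k(W).\tag{7}$$

**Step 3: removing overloaded nodes.** Let $D_u$ be the row sum of $\xi$ at $u$. Obtain $\xi'\in\Omega$ by deleting all edges at nodes with $D_u>\Delta$. Multiplying generating functions and using $-\log(1-x)\le x/(1-x)$ gives, for small $\tau>0$,

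$$\log\mathbb E\,e^{\tau D_u}\le\frac{2\Delta}{2+\delta}\cdot\frac{e^\tau-1}{1-2(e^\tau-1)/\delta}.$$

Hence there are $\tau,\beta>0$, depending only on $\delta$, with $\mathbb E\,e^{\tau(D_u-\Delta)}\le e^{-\beta\Delta}$.

Let $\kappa_v$ be the largest value of $D_u/\Delta$ in the radius-$L$ ball around $v$ in the support of $\xi$. If $\kappa_v\le1$, locality gives $Q_{k,v}(\xi)=Q_{k,v}(\xi')$. Otherwise locality and (6) bound their difference by $2M(6\kappa_v/r)^k$.

In the latter case, charge $v$ to a node $u$ attaining $\kappa_v$. A shortest path from $u$ to $v$ has length at most $L$ and uses only nodes with at most $D_u$ neighbors. So $u$ is charged at most $(1+D_u)^L$ times. If $k+L\le\tau\Delta$, then

$$\begin{aligned}\big\|f_k(y)-\mathbb E\,\bar Q_k(\xi')\big\|&\le2M(6/r)^k\max_u\mathbb E\Big[\mathbf 1_{D_u>\Delta}(1+D_u)^L(D_u/\Delta)^k\Big]\\&\le2M(6/r)^k(2\Delta)^Le^{-\beta\Delta},\end{aligned}$$

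because $(D/\Delta)^{k+L}\le e^{\tau(D-\Delta)}$ for $D>\Delta$. Take $d=\lfloor c_1\Delta\rfloor$ with $c_1>0$ sufficiently small. For large $\Delta$,

$$\big\|f_k(y)-\mathbb E\,\bar Q_k(\xi')\big\|\le e^{-\beta\Delta/2}\qquad(k\le d,\ y\in[-1,1]).\tag{8}$$

**Step 4: extrapolation.** Put $f=\sum_{k\le d}s^kf_k$. By (5), (7) and (8), for some $c,C>0$ that may depend on $\delta$,

$$\|f(y)-\mathbb E\,\bar h(\xi')\|\le Ce^{-c\Delta}\ \text{ on }[-1,1],\qquad\|f(1+\delta)-\bar h(W)\|\le Ce^{-c\Delta}.\tag{9}$$

Let $J(y)=\log|y+\sqrt{y^2-1}|$, on the branch with $J\ge0$. Bernstein's inequality says that a degree-$k$ polynomial bounded by $1$ on $[-1,1]$ is bounded by $e^{kJ(y)}$ at every complex $y$. By (5) and (8), $\|f_k\|\le M+1$ on $[-1,1]$. Hence

$$\|f\|\le M_1:=\frac{M+1}{1-\sqrt s}\quad\text{on the ellipse }\{J\le-\tfrac12\log s\}.$$

As in Step 1, each head is holomorphic, bounded and Lipschitz on a complex neighborhood of the real cube of radius $M_1$, uniformly in the width. The polynomial $f$ is real on $[-1,1]$, and Cauchy's estimate bounds its derivative near that interval. So $f$ maps a smaller ellipse $\{J\le a\}$ into this neighborhood. On that ellipse,

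$$g=\texttt{Head}_\Phi\circ f_\Phi-\texttt{Head}_\Psi\circ f_\Psi$$

is holomorphic and bounded by some $M_2$. The constants $a$ and $M_2$ depend only on $\rho,B,L$. We may therefore fix $\delta$ so that $J(1+\delta)\le\eta a$.

By Lemma 3 and (9), $|g|\le\varepsilon+Ce^{-c\Delta}$ on $[-1,1]$. Hadamard's three-circle theorem, applied to $g((z+z^{-1})/2)$ on $1\le|z|\le e^a$, gives

$$|g(1+\delta)|\le M_2^{\eta}\big(\varepsilon+Ce^{-c\Delta}\big)^{1-\eta}.$$

By (9), $g(1+\delta)$ is within $Ce^{-c\Delta}$ of $\Phi(X)-\Psi(X)$. Adjusting $c$ and $C$ proves Theorem 2(a). □

## D SHARPNESS AND THE RELU RATE

In both lower bounds we take $\Psi=0$.

**Lower bound for tanh.** Let $t_i=i/\Delta$ and $R(t)=\prod_{i=0}^\Delta\tanh(t-t_i)$. Partial fractions in $e^{2t}$ give

$$R(t)=1-\sum_jc_j+\sum_jc_j\tanh(t-t_j),\qquad c_j=\prod_{i\ne j}\coth(t_j-t_i).$$

Since $|\tanh x|\ge|x|/2$ on $[-1,1]$,

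$$\sum_j|c_j|\le\sum_j\frac{(2\Delta)^\Delta}{j!\,(\Delta-j)!}\le(4e)^\Delta,\qquad\Big|R\Big(\frac1{2\Delta}\Big)\Big|\ge\frac{\Delta!}{(4\Delta)^{\Delta+1}}\ge\frac{(4e)^{-\Delta}}{4\Delta}.$$

The mean over nodes of $R(\deg v/\Delta)/(2(4e)^\Delta)$ is thus computed by a bounded GNN with $B=1$. It vanishes on valid graphs of degree at most $\Delta$. On a single edge of weight $1/2$, its magnitude is at least $(4e)^{-2\Delta}/(8\Delta)\ge e^{-7\Delta}$.

**Lower bound for ReLU.** Use $\Delta$ labels and one channel for each $\sigma\in\{\pm1\}^\Delta$. In channel $\sigma$, embed label $i$ as $\sigma_i$. If $n_i$ is the total weight of a node's neighbors with label $i$, the first layer can compute $\mathrm{ReLU}(Y_\sigma)$, where

$$Y_\sigma=\frac1\Delta\sum_i\sigma_i\big(n_i-\tfrac12\big).$$

Take $\sigma$ uniformly at random. On a valid graph the $n_i$ are integers, so $\mathbb EY^2\ge1/(4\Delta)$. Since $\mathbb EY^4\le3(\mathbb EY^2)^2$, Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{\mathbb EY^2/3}$. By symmetry,

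$$\mathbb E\,\mathrm{ReLU}(Y)\ge\frac1{4\sqrt{3\Delta}}>\frac1{7\sqrt\Delta}.$$

The second-layer neuron $\mathrm{ReLU}\big(\frac1{7\sqrt\Delta}-\mathbb E\,\mathrm{ReLU}(Y)\big)$ therefore vanishes on valid graphs. Now take $K_{\Delta,\Delta}$, with every label once on each side and all edges of weight $1/2$. Every $Y_\sigma$ is zero, so the neuron equals $1/(7\sqrt\Delta)$ at every node.

**Upper bound for ReLU.** Assume that $X$ is plain, with $n$ nodes, and draw independent $\xi_e\sim\mathrm{Poisson}(W_e)$. Obtain $\xi'$ by removing edges one at a time at nodes whose current degree exceeds $\Delta$. The expected number removed is at most $\sum_v\mathbb E(D_v-\Delta)_+\le n\sqrt\Delta$.

Let $h,h'$ be the states under $W,\xi'$. They are bounded by a constant $M$. Let $e_\ell$ be the maximum over channels of $\frac1n\sum_v\mathbb E|h'_v-h_v|$ in layer $\ell$. In each channel,

$$\sum_u(\xi'_{vu}h'_u-W_{vu}h_u)=\sum_u\xi'_{vu}(h'_u-h_u)+\sum_u(\xi'-\xi)_{vu}h_u+\sum_u(\xi-W)_{vu}h_u.$$

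Average absolute values over $v$ and the randomness. The first term contributes at most $\Delta e_{\ell-1}$, by symmetry of $\xi'$. The second contributes at most $2M\sqrt\Delta$. The third is centered with variance at most $M^2\Delta$. Hence

$$e_\ell\le2Be_{\ell-1}+3BM\Delta^{-1/2},\qquad e_0=0.$$

The heads are $B^{L+1}$-Lipschitz, so Lemma 3 completes the proof. □

## E PROOFS FOR CIRCUIT DISCOVERY

**Proof of Theorem 3.** Add the neurons

$$z_v^{(1)}=\rho(1-\mathbf 1^\top x_v),\qquad z_v^{(\ell)}=\rho\big(z_v^{(\ell-1)}\big).$$

Add $T\bar z$ to the first logit, where $\bar z$ is the pooled value of $z^{(L)}$. All other new weights are zero. The new neurons vanish at undampened nodes, which proves (i), and are positive at dampened nodes. Let $C$ consist of the $|I|$ edges from the labels in $I$ to $z^{(1)}$, the $L-1$ chain edges, and the output edge. Let $T\to\infty$.

Consider a graph with a dampened node and clean prediction $p$. At each point sampled in (2), the derivative of $\mathcal L$ in the first logit tends to $1-p_1>0$. For an edge of $C$, the activation difference is nonnegative, and it is positive somewhere in the cluster. Where it is positive, so are all derivatives of $\rho$ along the rest of the chain. Graphs without dampened nodes contribute zero. Each edge of $C$ thus has score $\Theta(T)$.

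Old edges have score $O(1)$, since their activations and downstream weights do not involve $T$ and the logit gradient of $\mathcal L$ is bounded. The remaining new edges have score zero. Until $C$ is exhausted, one of its unchosen edges is eligible. Greedy extraction therefore returns $C$ for large $T$, proving (ii).

Patching outside $C$ gives the old logits on $G^-$, so $Z_{\rm out}=O(1)$. Patching inside $C$ and full corruption both add $T\bar z(G^-)$ to the first of a fixed vector of logits. Consequently both $Z_{\rm in}$ and $Z$ equal

$$T\sum_G\big(1-p_1(G)\big)\,\bar z(G^-)+O(1).$$

The sum is positive, so both metrics are $1+O(1/T)$. □

**Proof of Proposition 1.** Write a rational mask with entries in $[0,1]$ as $Z/N$, and form $G(Z,N)$ as in Lemma 2. For GCN and GAT, also join the $N$ copies of each node into a clique. Together with its own self-loop, each copy then receives $N$ messages from copies of that node.

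Every unnormalized weight, including the self-loop, has now been multiplied by $N$. This factor cancels in a mean, in a softmax and in symmetric degree normalization. By induction the copies carry the states of their originals, so this valid graph has the same mean-pooled output as the masked one. Real masks follow by approximation with rational masks of the same support. □
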